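# Worst-Case Pricing of a Logit Product Line with Strong Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts one price for each of $n$ products under logit demand. Network effects of strength $\alpha$ act within and across products, so the prices may admit many sales equilibria. For one product, Du, Cooper, and Wang showed that the best-case revenue grows like $\alpha$, while the revenue that can be guaranteed grows like $\log\alpha$. We treat every nonnegative matrix of network effects that satisfies a bandwagon condition. For large $\alpha$, the revenue that can be guaranteed over all stable equilibria equals, up to an additive error bounded independently of $\alpha$, the length of a longest path whose arc lengths are single-product tipping prices. The path and the prices can be computed efficiently. For almost every such matrix, we determine the revenue up to $o(1)$. Products that almost nobody buys can raise the guarantee from order $\log\alpha$ to order $\alpha$. If unstable equilibria are also counted, the longest-path formula remains valid up to $O(1)$ for feature-based and tiered product lines. In general, however, the linear growth rate is then NP-hard to approximate within $n^{1-\epsilon}$, while a factor of $n$ is attainable.

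**Keywords:** Pricing, Choice Model, Network Effect, Compatibility, Multiple Equilibria

## 1 Introduction

This paper studies how to price a line of products when the value of each depends on the sales of all of them. For instance, a software firm may offer several editions that can exchange some files but not others. Given the prices, sales must reproduce the valuations that generate them, and this equilibrium condition can have many solutions. In one of them nearly everybody buys the top edition. In another, customers settle on a cheap edition, and in a third hardly anyone buys.

Du, Cooper, and Wang [4] asked how much revenue a seller can guarantee when it does not control which equilibrium arises. They solved the problem for one product under the multinomial logit (MNL) model. If $\alpha$ is the strength of the network effect, then the best-case revenue is asymptotic to $\alpha$ and the worst-case revenue is asymptotic to $\log\alpha$. A cautious seller of one product therefore gives up almost all of the value that the network creates.

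With several products, the equilibria are no longer ordered, and a discount that removes one bad equilibrium can create another. We address three questions. (i) What are the optimal worst-case prices for a product line? (ii) Is logarithmic revenue unavoidable when prices are fixed and the same for all customers? (iii) Can the problem be solved efficiently? We work under a bandwagon condition (Assumption 2.1), which for one product says only that the network effect is positive. Our results concern large $\alpha$.

Our main result answers (i) for a seller that guards against all stable equilibria. For one product, this is exactly the problem of [4]. Form a graph whose nodes are the products and the no-purchase option. Give the arc from $i$ to $j$ a length equal to the premium at which $j$ tips a market that has settled on $i$. We prove that the optimal guarantee is the length of a longest path from the no-purchase option, up to an explicit error that does not depend on $\alpha$. Pricing the products along this path attains the bound, and no other prices do substantially better. For almost every matrix of network effects in our class, the guarantee has the expansion
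$$c\,\alpha+h\log\alpha+\kappa+o(1),$$
where $h$ is a positive integer, and we determine all three coefficients.

The answer to (ii) is no. Under the bandwagon condition, the guarantee is linear in $\alpha$ exactly when the users of some product benefit the users of another product more than they benefit one another. Otherwise it is logarithmic. If network value comes from shared features, the guarantee is $h\log\alpha+O(1)$, where $h$ is the size of the longest chain of backward-compatible products. With $n$ evenly spaced tiers of network access, the seller asymptotically guarantees the fraction $\frac12(1-\frac1n)$ of the best-case revenue. No symmetric matrix in our class reaches one half, whereas asymmetric ones come arbitrarily close to one. These conclusions hold whether or not unstable equilibria are counted.

For (iii), the distinction matters. The longest path can be found with $O(n^3)$ operations. If the seller must also guard against unstable equilibria, then even the linear growth rate of the guarantee is NP-hard to approximate within $n^{1-\epsilon}$. This exponent is the best possible.

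We end the section with related work. The closest paper is [4]. Gordon et al. [7] study a single-product seller's exposure to coordination failure for general unimodal taste distributions. The paper [3] treats multi-product MNL pricing in the best case, and [1, 15] study related choice models. We know of no earlier solution of the worst-case problem with cross-product network effects.

Known remedies for coordination failure use instruments that our seller lacks. These include prices that differ across customers [9, 14] and prices that depend on realized participation [16]. In particular, the factor of one half is familiar from the divide-and-conquer contracts of [14]. Versioning of network goods is studied in [2, 12] as a way to segment customers. The idea that intermediate alternatives ease a move between conventions appears in Ellison [5] and in the stepping stones of Gulesci et al. [8]. Those papers do not optimize a seller's prices.

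Several of our tools have earlier sources. The link between cycle conditions and path-based prices goes back to Rochet [13]. Trace, volume, and potential arguments are standard for logit dynamics; see [10, 11]. Our hardness proof adapts the reduction for paths that avoid forbidden pairs [6].

## 2 The Model

A unit mass of customers chooses among *alternatives* $0,1,\dots,n$. Alternative $0$ is the no-purchase option, and the others are products with prices $p_1,\dots,p_n\in\mathbb R$. Given a vector $q$ of market shares in the simplex, the expected utility of alternative $i$ is
$$v_i=y_i-p_i+\alpha\sum_j A_{ij}q_j .$$
Here $y_i\in\mathbb R$ is intrinsic quality, $\alpha>0$, and $A_{ij}\ge0$ is the benefit that a user of $i$ draws from the users of $j$. We set $y_0=p_0=0$ and $A_{0j}=A_{i0}=0$. The matrix $A$ need not be symmetric. With independent standard Gumbel taste shocks, the equilibrium condition is
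$$q=F(p,q),\qquad F_i(p,q)=\frac{e^{v_i}}{\sum_{k=0}^n e^{v_k}}. \tag{1}$$
Let $Q(p)$ be the set of its solutions, which is nonempty and compact. The model of [4] has $n=1$ and $A_{11}=1$.

When customers revise their choices gradually, shares follow
$$\dot q=F(p,q)-q. \tag{2}$$
Call an equilibrium *stable* if the linearization of (2) on the simplex has no eigenvalue with positive real part. Let $Q^s(p)$ be the set of stable equilibria. We study two problems:
$$\pi^s=\sup_p\pi^s(p),\qquad \pi^s(p)=\inf\{p\cdot q:q\in Q^s(p)\}, \tag{WS}$$
$$\underline\pi=\sup_p\underline\pi(p),\qquad \underline\pi(p)=\min\{p\cdot q:q\in Q(p)\}. \tag{WC}$$
Clearly $\underline\pi(p)\le\pi^s(p)$. For one product the smallest equilibrium is always stable, so both problems reduce to that of [4]. The best-case revenue is $\overline\pi=\sup_p\max_{q\in Q(p)}p\cdot q$.

Consider the complete directed graph on the alternatives. For $i\neq j$, define
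$$g_{ij}=A_{ji}-A_{ii},\qquad \beta_{ij}=-g_{ij}-g_{ji}=A_{ii}+A_{jj}-A_{ij}-A_{ji}.$$
We call $g_{ij}$ the *gain* of the arc $(i,j)$. It is the change in network benefit for a customer who switches to $j$ while everyone else uses $i$. The gain of a walk is the sum of the gains of its arcs. We assume the following throughout.

**Assumption 2.1** (Bandwagon condition). *Every directed cycle has negative gain.*

Equivalently, there are prices at which, in the absence of taste shocks, every unanimous choice is a strict equilibrium. The assumption holds if $A_{ji}<A_{ii}$ for every product $i$ and every $j\ne i$. If $A$ is symmetric, then
$$g_{ij}=\tfrac12(A_{jj}-A_{ii}-\beta_{ij}), \tag{3}$$
so the assumption says exactly that all $\beta_{ij}>0$. This covers the case in which $(A_{ij})_{i,j\ge1}$ is symmetric and positive definite.

Let $\eta>0$ be the largest number such that every cycle with $m$ arcs has gain at most $-m\eta$. Put $a=\max_{i,j}A_{ij}$ and $\Lambda=a/\eta$. Then $2\eta\le\beta_{ij}\le2a$ and $\Lambda\ge1$. We say that network effects are *strong* if
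$$\alpha\eta\ \ge\ 10n\Lambda+2\|y\|_\infty. \tag{4}$$
In asymptotic statements, $\alpha\to\infty$ with $A$ and $y$ fixed.

## 3 Preliminary Analysis

In this section we define the graph that solves (WS) and show that it limits the guarantee of any price vector. Fix a reference alternative $i$. For $j,k\ne i$, let $B^i_{jk}=A_{jk}-A_{ik}-g_{ij}$, so that $B^i_{jj}=\beta_{ij}$. Eliminating $q_i$ gives
$$v_j-v_i=y_j-y_i-(p_j-p_i)+\alpha g_{ij}+\alpha\sum_{k\neq i}B^i_{jk}q_k. \tag{5}$$

If only $i$ and $j$ were available, (5) would describe the model of [4] with quality $y_j-y_i+\alpha g_{ij}$, price $p_j-p_i$, and strength $\alpha\beta_{ij}$. The low equilibrium of that model disappears when the price falls below the threshold $p^L$ of [4, Lemma 3.1]. Up to $O(1/\alpha)$, this threshold equals
$$\ell_{ij}=\alpha g_{ij}+\log\alpha+d_{ij},\qquad\text{where } d_{ij}=y_j-y_i+1+\log\beta_{ij}.$$
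We take this *tipping price* as the *length* of the arc $(i,j)$.

A *path* is a sequence of distinct alternatives, possibly just one. A *ladder* is a path that starts at $0$, and its last alternative is its *top*. Write $\ell(P)$ for the length of a path $P$. Let $U_j$ be the greatest length of a path that starts at $j$, and let $L=U_0$.

It is convenient to rescale shares and prices. Relative to $i$, set
$$x_j=\alpha\beta_{ij}q_j,\qquad b^i_{jk}=B^i_{jk}/\beta_{ik},\qquad \theta_{ij}=\exp(\ell_{ij}+p_i-p_j).$$
Then $b^i_{jj}=1$ and $|b^i_{jk}|\le\Lambda$, and (5) becomes
$$\alpha\beta_{ij}\frac{F_j}{F_i}=\theta_{ij}\exp\Big(-1+\sum_{k\ne i}b^i_{jk}x_k\Big). \tag{6}$$
At an equilibrium, the left side equals $x_j/q_i$.

The next lemma shows that one alternative dominates each stable equilibrium.

**Lemma 3.1.** *Suppose* (4) *holds.*

1. *We have $|\ell_{ij}|\le4\alpha a$. A cycle with $m$ arcs has length less than $-m\log(4n\Lambda)$.*
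2. *The divergence of* (2) *on the simplex is $\tau(q)-n$, where $\tau(q)=\alpha\sum_{i<j}\beta_{ij}F_iF_j$. Hence every stable equilibrium has $\tau(q)\le n$.*
3. *If $q\in Q(p)$ and $\tau(q)\le n$, then some alternative $i$ satisfies $1-q_i\le n/(\alpha\eta)\le1/10$ and $\sum_{j\ne i}x_j\le2n$.*

We call this $i$ the *dominant* alternative. To dislodge it, the seller must price some other alternative at a premium not much above its tipping price. That alternative may then need to be dislodged in turn. This leads to the following bound.

**Proposition 3.2.** *Suppose* (4) *holds. For every $p$ and every alternative $j$, there is a path $j=i_0,\dots,i_r$ with*
$$p_{i_{t+1}}<p_{i_t}+\ell_{i_ti_{t+1}}+\log(4n\Lambda)\qquad(0\le t<r),$$
*and there is an asymptotically stable equilibrium with revenue at most $p_{i_r}+1$. In particular, $Q^s(p)\neq\emptyset$ and*
$$\pi^s(p)\le p_j+U_j+1+n\log(4n\Lambda). \tag{7}$$

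All proofs appear in Section 5.

## 4 Main Results

We first solve (WS). We then ask when the solution also protects against unstable equilibria, and what it implies for the design of a product line.

For a ladder $P=(i_0,\dots,i_k)$ and a discount $\delta>0$, define the *ladder prices* $p^{P,\delta}$ by
$$p_{i_{t+1}}=p_{i_t}+\ell_{i_ti_{t+1}}-\delta\qquad(0\le t<k).$$
Every product off the ladder gets the prohibitive price $5\alpha a$.

**Theorem 4.1.** *Suppose Assumption 2.1 and* (4) *hold, and let $P$ be a longest ladder. Then*
$$L-9n^2\Lambda\ \le\ \pi^s\big(p^{P,\,5n\Lambda}\big)\ \le\ \pi^s\ \le\ L+1+n\log(4n\Lambda).$$

All cycles have negative length by Lemma 3.1. The Bellman–Ford algorithm therefore finds $P$ with $O(n^3)$ additions and comparisons of arc lengths.

The mechanism is as follows. Suppose the market has settled on one rung of the ladder. The next rung costs about $\log\alpha$ more than its extra value to the average customer. A share of order $1/\alpha$ buys it anyway, for reasons of taste, and this is just enough to start a cascade. Hence no rung below the top can hold the market. The lower rungs earn almost nothing themselves, but together they support the price of the top.

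We next refine the error to $o(1)$. Associate with each walk the pair (gain, number of arcs), and order such pairs lexicographically. Let $(c_i,h_i)$ be the largest pair among ladders with top $i$, and let $(c,h)=\max_i(c_i,h_i)$. Because $g_{0j}=0$, we have $c\ge0$ and $h\ge1$. Call a ladder *leading* if its pair is $(c,h)$. Let $D$ be the set of alternatives on leading ladders. For $i\in D$, let $S_i$ be the set of alternatives that directly follow $i$ on some leading ladder.

Deleting a cycle from a walk strictly increases its gain. Thus the leading ladders are the only walks from $0$ with pair at least $(c,h)$, and their initial segments are optimal for their own tops. In particular,
$$(c_j,h_j)=(c_i+g_{ij},\,h_i+1)\quad\text{for } j\in S_i,$$
and $(c_i,h_i)=(c,h)$ if $S_i=\emptyset$.

Call $A$ *regular* if $B^i_{jk}\ge0$ for all $i\in D$ and $j,k\in S_i$. This holds if the leading ladder is unique. It also holds if $h=1$, because $B^0_{jk}=A_{jk}$. Outside finitely many hyperplanes, the ladders with two or more arcs have distinct nonzero gains, so one of these two cases applies. Hence almost every matrix satisfying Assumption 2.1 is regular.

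For regular $A$, define numbers $r_i$ for $i\in D$ in decreasing order of $h_i$. Set $r_i=0$ if $S_i=\emptyset$, and otherwise set
$$r_i=\inf_{x\in(0,\infty)^{S_i}}\ \max_{j\in S_i}\Big\{r_j+d_{ij}-1+\sum_{k\in S_i}b^i_{jk}x_k-\log x_j\Big\}. \tag{8}$$
This is a convex program. Its value is finite by regularity and the inequality $x-1-\log x\ge0$. Let $\kappa=r_0$. If the leading ladder is unique, then $\kappa$ is simply the sum of the $d_{ij}$ along it. Finally, define
$$p^\delta_i=c_i\alpha+h_i\log\alpha+\kappa-r_i-h_i\delta\quad(i\in D),\qquad p_i^\delta=5\alpha a\quad(i\notin D).$$

**Theorem 4.2.** *Under Assumption 2.1, $\pi^s=c\alpha+h\log\alpha+O(1)$. If $A$ is also regular, then the following hold.*

1. *$\pi^s=c\alpha+h\log\alpha+\kappa+o(1)$.*
2. *For each fixed $\delta>0$, we have $\pi^s(p^\delta)=\pi^s-h\delta+o(1)$.*
3. *If $A$ is symmetric, $\delta>0$ is fixed, and $\alpha$ is large, then under the prices $p^\delta$ the process* (2) *converges to a stable equilibrium from almost every initial state.*

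For $n=1$ and $A_{11}=1$, part 1 gives $\log\alpha+y_1+1+o(1)$, in agreement with [4]. We do not determine the constant term for irregular matrices, and we make no claim about global convergence for asymmetric ones.

We now turn to (WC). Call a ladder $(i_0,\dots,i_k)$ *ordered* if
$$B^{i_t}_{i_{t+1}i_s}>0\qquad\text{for all }0\le t<s\le k.$$
This says that stepping up from a rung becomes more attractive when other customers move from that rung to any higher one. Let $g^*=\max_{i\ne j}g_{ij}\ge0$.

**Theorem 4.3.** *Suppose Assumption 2.1 holds.*

1. *Let $P$ be an ordered ladder with $k\ge1$ arcs, and fix $\delta>0$. For large $\alpha$, the prices $p^{P,\delta}$ have a unique equilibrium, and its revenue is $\ell(P)-k\delta+o(1)$.*
2. *If some leading ladder is ordered, then $\underline\pi=c\alpha+h\log\alpha+O(1)$. If that ladder is the only leading ladder, then $\underline\pi=c\alpha+h\log\alpha+\kappa+o(1)$.*
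3. *In general, $g^*\le\liminf\underline\pi/\alpha\le\limsup\underline\pi/\alpha\le c\le ng^*$. If $g^*=0$, then $\underline\pi$ and $\pi^s$ are both $\Theta(\log\alpha)$. If $g^*>0$, then both are $\Theta(\alpha)$.*

The next result shows how much of the best-case revenue different product lines can secure.

**Corollary 4.4.** *Under Assumption 2.1, $\overline\pi\sim\bar a\alpha$, where $\bar a=\max_iA_{ii}$. The matrices in parts 1, 2, and 4 below satisfy the assumption.*

1. *(Features.) Let the products have distinct nonempty sets $E_i$ of positively weighted features, and let $A_{ij}$ be the weight of $E_i\cap E_j$. Then $\underline\pi=h\log\alpha+O(1)$, and $h$ is the largest number of products whose feature sets form a chain.*
2. *(Tiers.) Let $A_{ij}=z_iz_j$ with $0=z_0<z_1<\dots<z_n$. Then*
$$\underline\pi=y_n+\sum_{t=0}^{n-1}\Big[\alpha z_t(z_{t+1}-z_t)+1+\log\big(\alpha(z_{t+1}-z_t)^2\big)\Big]+o(1).$$
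3. *(Symmetric effects.) If $A$ is symmetric, then $c<\bar a/2$. If it is also positive semidefinite, then $c\le\frac12(1-\frac1n)\bar a$. Evenly spaced tiers attain this bound.*
4. *(A basic edition.) Let $n=2$, $A_{11}=A_{12}=\epsilon$, $A_{21}=1-\epsilon$, and $A_{22}=1$, where $0<\epsilon<1/2$. Then $\underline\pi/\overline\pi\to1-2\epsilon$.*

Mutually incompatible products correspond to disjoint feature sets. For any fixed number of them, the guarantee is still $\log\alpha+O(1)$. Each further generation in a longest backward-compatible chain adds another $\log\alpha$. Two evenly spaced tiers already secure a quarter of the best-case revenue in the limit.

Theorem 4.3 determines the linear growth rate of $\underline\pi$ within a factor of $n$. Our last result shows that no efficient method can do much better in general, unless P = NP.

**Theorem 4.5.** *Fix $\epsilon\in(0,1)$ and let $y=0$. Given a symmetric nonnegative integer matrix $A$ satisfying Assumption 2.1 and a positive integer $R$, it is NP-hard to distinguish*
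$$\limsup_{\alpha\to\infty}\underline\pi/\alpha\le R\qquad\text{from}\qquad\liminf_{\alpha\to\infty}\underline\pi/\alpha\ge n^{1-\epsilon}R.$$

The difficulty comes from unstable equilibria in which customers split between two distant rungs. Such equilibria have no counterpart in the single-product problem.

## 5 Proofs and Auxiliary Results

We omit the superscript of $b^i_{jk}$ when the reference alternative is clear. Under (4), a product $j$ with price $5\alpha a$ satisfies
$$F_j\le F_j/F_0=e^{v_j}\le e^{-3\alpha a} \tag{9}$$
at every $q$. In particular, it is never dominant.

**Proof of Lemma 3.1.** We have $|y_j-y_i|\le\alpha a$, $|g_{ij}|\le a$, and $0\le1+\log(\alpha\beta_{ij})\le2\alpha a$. Hence $|\ell_{ij}|\le4\alpha a$. Put $u=\alpha\eta\ge10n\Lambda$. The qualities cancel around a cycle, so its mean arc length plus $\log(4n\Lambda)$ is at most
$$-u+1+\log(8n\Lambda^2u)\le-u+1+\log(0.08u^3)<-u+3\log u<0.$$
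This proves part 1.

The Jacobian of $F$ with respect to $q$ is $\alpha(\operatorname{diag}F-FF^\top)A$. Its range lies in the tangent space of the simplex, which has dimension $n$. Its trace on that space therefore equals its full trace,
$$\alpha\Big(\sum_iF_iA_{ii}-F^\top AF\Big)=\alpha\sum_{i<j}\beta_{ij}F_iF_j. \tag{10}$$
This proves part 2.

For part 3, let $i$ have the largest share. Since all $\beta_{jk}\ge2\eta$,
$$n\ge\tau(q)\ge\alpha\eta\Big(1-\sum_jq_j^2\Big)\ge\alpha\eta(1-q_i).$$
Moreover, $n\ge\tau(q)\ge q_i\sum_{j\ne i}x_j$ and $q_i\ge9/10$. □

**Proof of Proposition 3.2.** Call an arc $(i,k)$ open if $\theta_{ik}>1/(4n\Lambda)$, that is, if $p_k<p_i+\ell_{ik}+\log(4n\Lambda)$. Summing this inequality around a cycle would contradict Lemma 3.1(1). So by following open arcs from $j$, we trace a path to an alternative $i_r$ that no open arc leaves. Lemma 5.1 below supplies the required equilibrium. Summing along the path, which has at most $n$ arcs, gives (7). □

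**Lemma 5.1.** *Suppose* (4) *holds, and fix $p$ and $i$.*

1. *At an equilibrium $q$, the Jacobian of $F$ on the simplex is similar to the matrix*
$$J_{jk}=\Big(b_{jk}-\sum_{m\ne i}q_mb_{mk}\Big)x_k\qquad(j,k\ne i).$$
*In particular, $q$ is asymptotically stable if $J$ has spectral radius less than $1$. This is so if $2\Lambda\sum_kx_k<1$.*
2. *If $q$ satisfies $x_j\le C\theta_{ij}$ for all $j\ne i$, then*
$$p\cdot q\le p_i+C\Big(2\Lambda\sum_{j\ne i}\theta_{ij}+\frac{n}{2\alpha\eta}\Big). \tag{11}$$
3. *If $\theta_{ij}\le1/(4n\Lambda)$ for all $j\ne i$, then some asymptotically stable equilibrium satisfies* (11) *with $C=1$. Its revenue is at most $p_i+1$.*

*Proof.* Use $(q_k)_{k\ne i}$ as coordinates. By (5),
$$\partial F_j/\partial q_k=\alpha F_j\Big(B^i_{jk}-\sum_{m\ne i}F_mB^i_{mk}\Big).$$
Setting $F=q$ and conjugating by $\operatorname{diag}(q_k)$ gives $J$. Since $|J_{jk}|\le2\Lambda x_k$, part 1 follows.

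For part 2, write $p\cdot q-p_i=\sum_{j\ne i}q_j(\ell_{ij}-\log\theta_{ij})$. Now use $q_j\le C\theta_{ij}/(2\alpha\eta)$, $\ell_{ij}\le4\alpha a$, and $\theta\max\{0,-\log\theta\}\le1$.

For part 3, consider the box $\{0\le x_j\le\theta_{ij}\text{ for all }j\ne i\}$, which lies in the simplex. On it, $\Lambda\sum_kx_k\le1/4$. By (6) and $F_i\le1$, the map $F$ sends the box into itself. Brouwer's theorem gives an equilibrium in the box, and parts 1 and 2 apply to it. □

**Proof of Theorem 4.1.** The upper bound is (7) with $j=0$. For the lower bound, let $q$ be a stable equilibrium under $p=p^{P,5n\Lambda}$. By (9), its dominant alternative $i$ lies on $P$. Suppose $i$ has a successor $j$ on $P$. Then $\theta_{ij}=e^{5n\Lambda}$, so (6) and Lemma 3.1(3) give
$$x_j\ge\tfrac12\exp(5n\Lambda-1-2n\Lambda)\ge\tfrac12e^{2n}>2n.$$
This contradicts Lemma 3.1(3). Thus $i$ is the top of $P$, and $p_i\ge L-5n^2\Lambda$.

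For any other $j$ on $P$, the segment from $j$ to $i$ and the arc $(i,j)$ form a cycle of negative length. Hence $p_i-p_j\le-\ell_{ij}\le4\alpha a$. The bound $p_i-p_j\le4\alpha a$ also holds off $P$, where $p_j\ge p_0$. Therefore
$$p\cdot q\ge p_i-4\alpha a(1-q_i)\ge L-5n^2\Lambda-4n\Lambda\ge L-9n^2\Lambda.\qquad\square$$

**Proof of Theorem 4.2.** Write $T_i=c_i\alpha+h_i\log\alpha$ and $T=c\alpha+h\log\alpha$. There are finitely many ladders, so $L=T+O(1)$. The first assertion thus follows from Theorem 4.1. Now let $A$ be regular.

*Lower bound.* Fix $\delta>0$ and use the prices $p^\delta$. Let $q$ be an equilibrium with $\tau(q)\le n$, and let $i\in D$ be its dominant alternative. For $j\in D\setminus(S_i\cup\{i\})$, Lemma 5.2 below gives
$$\log\theta_{ij}=\ell_{ij}+T_i-T_j+O(1)\le-\log\alpha+O(1).$$
Together with (6), (9), and Lemma 3.1(3), this shows that $x_j=O(1/\alpha)$ for every $j\notin S_i\cup\{i\}$.

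For $j\in S_i$ we have $\log\theta_{ij}=d_{ij}+r_j-r_i+\delta$. Taking logarithms in (6) and using $q_i=1-O(1/\alpha)$, we obtain
$$r_j+d_{ij}-1+\sum_{k\in S_i}b_{jk}x_k-\log x_j=r_i-\delta+O(1/\alpha)\qquad(j\in S_i).$$
For large $\alpha$, this contradicts (8) unless $S_i=\emptyset$. Hence $S_i=\emptyset$, $p^\delta_i=T+\kappa-h\delta$, and $1-q_i=O(\alpha^{-2})$. All prices are $O(\alpha)$, and $Q^s(p^\delta)$ is nonempty, so
$$\pi^s(p^\delta)=T+\kappa-h\delta+O(1/\alpha). \tag{12}$$
By Lemma 5.1(1), we have also shown that every equilibrium with $\tau(q)\le n$ is asymptotically stable.

*Upper bound.* We claim that for each $i\in D$,
$$\pi^s(p)\le p_i+T-T_i+r_i+o(1)\quad\text{uniformly in }p. \tag{13}$$
We use induction in decreasing order of $h_i$. Suppose (13) holds on $S_i$ but fails at $i$. Then there are $\epsilon>0$ and price vectors $p$, along a sequence $\alpha\to\infty$, with
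$$\pi^s(p)\ge p_i+T-T_i+r_i+\epsilon. \tag{14}$$
For $j\notin S_i\cup\{i\}$, inequalities (7) and (14) and Lemma 5.2 give
$$\log\theta_{ij}\le\ell_{ij}+U_j+T_i-T+O(1)\to-\infty.$$
If $S_i=\emptyset$, then Lemma 5.1(3) and (11) yield $\pi^s(p)\le p_i+o(1)$. This contradicts (14), because in that case $T_i=T$ and $r_i=0$.

Suppose instead that $S_i\ne\emptyset$. For $j\in S_i$, the induction hypothesis and (14) give
$$\log\theta_{ij}\le d_{ij}+r_j-r_i-\epsilon+o(1).$$
Choose $\bar x$ at which the maximum in (8) is at most $r_i+\epsilon/3$. For large $\alpha$,
$$\theta_{ij}\exp\Big(-1+\sum_{k\in S_i}b_{jk}\bar x_k\Big)\le e^{-\epsilon/2}\bar x_j\qquad(j\in S_i).$$
Lemma 5.3 below now gives $\pi^s(p)\le p_i+O(1)$. But $c_i\le c$ and $h_i<h$, so $T-T_i\ge\log\alpha$. This again contradicts (14), and (13) is proved.

Taking $i=0$ in (13) gives $\pi^s\le T+\kappa+o(1)$. Since $\delta$ in (12) is arbitrary, parts 1 and 2 follow.

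*Convergence.* Let $A$ be symmetric and $p=p^\delta$. Along (2), the function
$$\sum_i(y_i-p_i)q_i+\tfrac\alpha2q^\top Aq-\sum_iq_i\log q_i$$
has derivative $\sum_i(F_i-q_i)(\log F_i-\log q_i)$, which is positive except at equilibria. The $F_i$ are bounded away from zero, so trajectories eventually stay away from the boundary. By LaSalle's principle, all their limit points are equilibria.

The equilibria with $\tau\le n$ are asymptotically stable and hence isolated. The remaining equilibria therefore form a compact set, on which $\tau\ge n+2\gamma$ for some $\gamma>0$. A trajectory that does not converge to an equilibrium of the first kind must eventually stay in $\{\tau\ge n+\gamma\}$.

Let $Z$ be the closed set of states whose entire forward trajectory stays in that region. By Liouville's formula, the time-$t$ image of $Z$ has volume at least $e^{\gamma t}\operatorname{vol}(Z)$. The simplex has finite volume, so $Z$ is null. The exceptional initial states lie in the preimages of $Z$ at integer times. These are null because the flow maps are diffeomorphisms onto their images. This proves part 3. □

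**Lemma 5.2.** *If $i\in D$ and $j\notin S_i\cup\{i\}$, then $T_i+\ell_{ij}+U_j\le T-\log\alpha+O(1)$. If $j\in D$, then $U_j\ge T-T_j-O(1)$.*

*Proof.* A walk with gain $g$ and $m\le2n+1$ arcs has length $g\alpha+m\log\alpha+O(1)$. Follow a leading ladder to $i$, then the arc $(i,j)$, and then any path from $j$. This walk is not a leading ladder, because $j\notin S_i$. So either its gain is less than $c$, or its gain is $c$ and it has fewer than $h$ arcs. There are finitely many such walks, and the first claim follows. For the second, use the part of a leading ladder that starts at $j$. □

**Lemma 5.3.** *Fix $i$, a set $S$ of other alternatives with $b_{jk}\ge0$ for $j,k\in S$, a vector $\bar x\in(0,\infty)^S$, and $\gamma\in(0,1)$. Consider prices along a sequence $\alpha\to\infty$ such that $\theta_{ij}\to0$ for $j\notin S\cup\{i\}$ and*
$$\theta_{ij}\exp\Big(-1+\sum_{k\in S}b_{jk}\bar x_k\Big)\le\gamma\bar x_j\qquad(j\in S). \tag{15}$$
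*For large $\alpha$, there is an asymptotically stable equilibrium with revenue at most $p_i+O(1)$.*

*Proof.* Let $C=\exp(\Lambda\sum_{k\in S}\bar x_k)$. Consider the box with $0\le x_j\le\bar x_j$ for $j\in S$ and $0\le x_j\le C\theta_{ij}$ for the other $j\ne i$. On this box, the coordinates outside $S$ contribute $o(1)$ to the exponent in (6). So for large $\alpha$, the box lies in the simplex and $F$ maps it into itself. It therefore contains an equilibrium, which by (6) satisfies $x_j\le C\theta_{ij}$ for all $j\ne i$. The $\theta_{ij}$ are bounded, so (11) gives the revenue bound.

It remains to show that $J$ eventually has spectral radius less than $1$. It suffices to check this along any subsequence on which $x$ converges, say to $x^*$. Along it, $q_i\to1$ and $J_{jk}\to b_{jk}x_k^*$. The columns of this limit outside $S$ vanish. Its nonzero eigenvalues are therefore those of the nonnegative matrix $G=(x_j^*b_{jk})_{j,k\in S}$.

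Put $u_j=\bar x_j-x^*_j\ge0$ for $j\in S$. Passing to the limit in (6) and (15) gives
$$\gamma\bar x_j\ge x_j^*\exp\Big(\sum_{k\in S}b_{jk}u_k\Big)\ge x_j^*+(Gu)_j.$$
Thus $u_j>(Gu)_j\ge0$ for all $j\in S$. It follows that $G$ has spectral radius less than $1$, and continuity of the spectral radius completes the proof. □

**Proof of Theorem 4.3.** For part 1, relabel so that $P=(0,1,\dots,k)$. Let $b>0$ be the least of the numbers $B^t_{t+1,s}$ with $t<s\le k$. Let $q$ be any equilibrium. For large $\alpha$, products off $P$ have shares at most $\alpha^{-3}$ by (9). We show by induction that $q_t\le\alpha^{-3}$ for every $t<k$.

Assume this for the rungs below $t$. Put $m=\sum_{t<s\le k}q_s$ and $x=\alpha\beta_{t,t+1}q_{t+1}$. Then $q_t=1-m-O(\alpha^{-3})$. Since $\theta_{t,t+1}=e^\delta$, equation (6) gives
$$-\log q_t\ge\delta+(x-1-\log x)+\alpha b(m-q_{t+1})-O(\alpha^{-2}). \tag{16}$$
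Using $\log x\le x/2$ and $x\ge\alpha bq_{t+1}$, we deduce that
$$-\log q_t\ge\alpha bm/2-2. \tag{17}$$
If $m\le1/2$, then the left side of (17) is at most $1$, so $m\le6/(\alpha b)$. Then $-\log q_t=O(1/\alpha)$, whereas (16) gives $-\log q_t\ge\delta-O(\alpha^{-2})$. So for large $\alpha$ we must have $m>1/2$. Now (17) gives $q_t\le e^{2-\alpha b/4}\le\alpha^{-3}$, which completes the induction.

Every equilibrium thus lies in the convex set $\{q_k\ge1-n\alpha^{-3}\}$ and has revenue $p_k+o(1)=\ell(P)-k\delta+o(1)$. For $s<k$, the number $\log\theta_{ks}$ is at most the length of a cycle, and hence at most $-2\alpha\eta+O(\log\alpha)$. By (6) and (9), all $F_s$ with $s\ne k$ are exponentially small on this set. So is the Jacobian of $F$, and therefore the set contains at most one fixed point. This proves part 1.

Part 2 follows from part 1, Theorem 4.2, and $\underline\pi\le\pi^s$.

For part 3, Theorem 4.2 gives $\limsup\underline\pi/\alpha\le c$, and clearly $c\le ng^*$. Any ladder with one arc is ordered, so $\underline\pi\ge\log\alpha-O(1)$. This settles the case $g^*=0$.

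If $g^*=g_{ij}>0$, then $i$ and $j$ are both products. Fix $\epsilon>0$, set $p_i=-\epsilon\alpha$ and $p_j=(g^*-2\epsilon)\alpha$, and price the other products at $5\alpha a$. Then $v_i-v_0\ge\epsilon\alpha+y_i$. With (9), this shows that $q_i+q_j\to1$ uniformly over all equilibria. Equation (5) now gives
$$v_j-v_i=\alpha\big(\epsilon+\beta_{ij}q_j+o(1)\big),$$
so $q_j\to1$. Hence $\liminf\underline\pi/\alpha\ge g^*-2\epsilon$, and $\epsilon$ is arbitrary. □

**Proof of Corollary 4.4.** Every interior $q$ is an equilibrium for exactly one price vector. The corresponding revenue is
$$\alpha q^\top Aq+\sum_{i\ge1}q_i\big(y_i+\log(q_0/q_i)\big).$$
The sum is bounded above uniformly in $q$, so $\overline\pi/\alpha\to\max_qq^\top Aq$. Identity (10) holds for any probability vector and gives $q^\top Aq\le\sum_iq_iA_{ii}$. The maximum is therefore $\bar a$.

In part 1, set $E_0=\emptyset$. Then $\beta_{ij}>0$ is the weight of the symmetric difference of $E_i$ and $E_j$, and $-g_{ij}$ is the weight of $E_i\setminus E_j$. So $c=0$, and the leading ladders are the longest chains. On a chain, $B^{i_t}_{i_{t+1}i_s}$ is the weight of $E_{i_{t+1}}\setminus E_{i_t}$, which is positive. Theorem 4.3(2) applies.

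For symmetric $A$, (3) shows that a ladder with top $k$ has gain $\frac12(A_{kk}-\sum\beta)$, where the sum runs over its arcs. In part 2, $\beta_{ij}=(z_i-z_j)^2>0$. Among ladders with top $k$, the sum $\sum\beta$ is uniquely minimized by $(0,1,\dots,k)$. The gain of this ladder is $\sum_{t<k}z_t(z_{t+1}-z_t)$, which is nondecreasing in $k$. So $(0,1,\dots,n)$ is the only leading ladder. It is ordered because $B^t_{t+1,s}=(z_{t+1}-z_t)(z_s-z_t)$. Theorem 4.3(2) gives the formula.

In part 3, the same expression for the gain gives $c<\bar a/2$. If $A$ is positive semidefinite, it is the Gram matrix of vectors $w_0=0,w_1,\dots,w_n$, and $\beta_{ij}=\|w_i-w_j\|^2$. The triangle and Cauchy–Schwarz inequalities give $\sum\beta\ge A_{kk}/n$ for a ladder with top $k$. Equality holds for $z_i=i/n$ and the ladder $(0,1,\dots,n)$.

In part 4, the five cycles have gains $-\epsilon$, $-1$, $-\epsilon$, $-2\epsilon$, and $-1$. Also $g^*=c=1-2\epsilon$ and $\bar a=1$. Theorem 4.3(3) applies. □

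**Proof of Theorem 4.5.** Take a 3SAT formula with $m$ clauses, none of which contains a complementary pair of literals. Repeat the list of clauses $k=(5m)^{\lceil2/\epsilon\rceil}$ times.

*Construction.* Create levels $1,\dots,N$, where $N=3km$. Level $3t$ has three products, one for each literal of the $t$-th clause in the repeated list. Every other level has one product. Thus $n=5km\le2N$. Let $\lambda_i$ be the level of product $i$. Two products *conflict* if they stand for complementary literals. Put $\mu=30N^2$ and, for products $i$ and $j$, define
$$\mu_{ij}=\begin{cases}0&\text{if } i=j\text{ or }|\lambda_i-\lambda_j|=1,\\ \mu&\text{if $i$ and $j$ conflict},\\ 4\mu&\text{otherwise,}\end{cases}$$
$$A_{ij}=4\mu+\lambda_i+\lambda_j+4N\min\{\lambda_i,\lambda_j\}-\mu_{ij}.$$
For fixed $\epsilon$, this takes polynomial time. For distinct products,
$$g_{ij}=\lambda_j-\lambda_i-4N(\lambda_i-\lambda_j)^+-\mu_{ij},\qquad\beta_{ij}=4N|\lambda_i-\lambda_j|+2\mu_{ij}>0.$$
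Also $\beta_{0j}=A_{jj}>0$, so Assumption 2.1 holds.

An arc out of $0$ has gain $0$, and an arc between products that goes up one level has gain $1$. Every other arc has gain at most $-4N$, so any path that uses one has negative gain. In particular, every path has gain at most $N-1$.

Set $R=3m$. Our choice of $k$ ensures that $N-1\ge Rk/2\ge n^{1-\epsilon}R$.

*Satisfiable formulas.* Fix a satisfying assignment. Choose one product from each level, taking a true literal at each clause level. Label the resulting ladder $(0,1,\dots,N)$. It has gain $N-1$ and contains no conflicting pair. We have $B^0_{1s}=A_{1s}>0$, and for $1\le t<s$,
$$B^t_{t+1,s}=4N+\mu_{ts}-\mu_{t+1,s}\ge4N.$$
Indeed, both penalties vanish if $s=t+1$, and otherwise $\mu_{ts}=4\mu$. So the ladder is ordered, and Theorem 4.3(1) gives $\liminf\underline\pi/\alpha\ge N-1$.

*Unsatisfiable formulas.* Suppose $\underline\pi(p)\ge R\alpha$. We derive a contradiction for all $\alpha$ above a threshold that does not depend on $p$. Write $\rho=p/\alpha$. By (7), we have $\rho_l\ge-N$ for all $l$.

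Apply Proposition 3.2 from alternative $0$. It gives a ladder $(0,i_1,\dots,i_r)$ with $p_{i_r}\ge R\alpha-1$, on which each $\rho_{i_t}$ is at most the gain up to $i_t$ plus $o(1)$. Gains are integers, so the ladder has gain at least $R$. It therefore climbs consecutive levels, $r>R$, and
$$\rho_{i_t}\le R-\tfrac12\le N\qquad(1\le t\le R).$$
These $R=3m$ products include a literal from every clause. The formula is unsatisfiable, so two of them conflict. Call them $i$ and $j$, with $\lambda_i<\lambda_j$. We construct an equilibrium in which they split the market.

First let $q_i=1-\sigma$ and $q_j=\sigma$, where $\sigma\in[1/3,2/3]$. By (5),
$$\big|(v_j-v_i)/\alpha-(2\sigma-1)\mu\big|\le2N+N+4N^2\le7N^2.$$
So $v_j-v_i\le-3N^2\alpha$ at $\sigma=1/3$, and $v_j-v_i\ge3N^2\alpha$ at $\sigma=2/3$.

Every other product $l$ has $\max\{\mu_{li},\mu_{lj}\}=4\mu$. To see this, note that a product that is not a literal has no conflicts and is adjacent to at most one clause level. A literal is adjacent to no clause level and cannot conflict with both $i$ and $j$. Consequently,
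$$(v_l-v_i)/\alpha\le\rho_i-\rho_l+N+4N^2-\tfrac43\mu+\tfrac23\mu\le-\rho_l^+-13N^2.$$
The final bound also holds for $l=0$, because $v_i/\alpha\ge3\mu-N$.

Now let $q_l$ range over $[0,1/\alpha]$ for each $l\ne i,j$. Divide the remaining mass between $i$ and $j$ in proportions $1-\sigma$ and $\sigma$. This changes each utility by $O(1)$. So throughout this box,
$$0<F_l\le\exp(-p_l^+-\alpha)<1/\alpha\qquad(l\ne i,j). \tag{18}$$
Thus $q_l-F_l$ is negative when $q_l=0$ and positive when $q_l=1/\alpha$. Likewise, $v_j-v_i-\log(\sigma/(1-\sigma))$ is negative when $\sigma=1/3$ and positive when $\sigma=2/3$.

The Poincaré–Miranda theorem states that continuous functions on a box, one for each coordinate and each with opposite signs on the two faces of its coordinate, have a common zero. At such a zero, $q_l=F_l$ for $l\ne i,j$ and $q_j/q_i=F_j/F_i$. Hence $q\in Q(p)$. By (18), its revenue is at most $(R-\frac12)\alpha+ne^{-\alpha}<R\alpha$, a contradiction. Therefore $\limsup\underline\pi/\alpha\le R$. □
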